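# Private Multi-Terminal Hypothesis Testing: Collusion Can Shrink the Privacy Exponent Exponentially

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study private testing of simple hypotheses among $m$ honest-but-curious users, up to $t$ of whom may collude. As in the two-terminal work of Narayanan, Mishra and Prabhakaran, a coalition that is told the true hypothesis must learn little else, whatever its own observations are. With two users, the correctness and privacy error exponents can both be half the Chernoff information. We show that collusion destroys this guarantee, even with unlimited correlated randomness. We construct tests with binary observations, fixed Chernoff information and arbitrarily weak dependence (in the sense of conditional maximal correlation) whose privacy exponent is $2^{-\Omega(t)}$. This order is the worst possible for full-support tests whose dependence is bounded away from one. Both bounds rest on a characterization of the exponent region for all finite alphabets and all $t<m$.

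## I. Introduction

In distributed hypothesis testing, users who see different parts of the same samples must identify their joint distribution. The classical question is how much communication this takes [2]. Narayanan, Mishra and Prabhakaran [1] asked instead how much the users must learn about each other. They call a protocol private if a user who is told the true hypothesis gains little further information, for every value of that user's own observation. For two users with oblivious transfer (OT) correlations, they found the optimal trade-off between the correctness and privacy error exponents. It implies that privacy is cheap: both exponents can equal $C/2$, where $C$ is the Chernoff information.

We ask how far this conclusion extends when there are $m$ users and any $t$ may pool their views. Secure computation is no obstacle, since OT correlations provide it for every $t<m$. The difficulty lies in the decision function. A user's decision is seen by every coalition containing that user, and the constraints imposed by different coalitions can be chained together.

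First we show that these chains determine the exponent region exactly. We then study $\gamma_t$, the best exponent that correctness and privacy can attain together.

| Setting | Worst case of $\gamma_t/C$ |
|---|---|
| No collusion ($t=1$) | at least $1/2$ |
| Users independent under both hypotheses | between $1/(4t)$ and $1/t$ |
| Full support, $C\le1$, dependence at most a fixed $\varepsilon\in(0,1)$ | $2^{-\Theta(t)}$ |
| Unrestricted dependence, $m=3$, $t=2$ | infimum $0$ |

Our main result is the third row: any fixed amount of dependence changes the worst-case loss from linear to exponential. In the example, the hypotheses differ only in the bias of one user's bit, and that bit is a sufficient statistic. The loss persists with an honest majority. The constants in $\Theta(t)$ depend on $\varepsilon$, and we do not determine them.

To our knowledge, the region of [1] is the only earlier exponent characterization under this privacy definition. Andoni et al. [3] consider secure evaluation of an accurate two-party test, without bounding what its output reveals. Kurri et al. [4] hide the underlying distribution from a server that tests composite hypotheses.

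We borrow several ideas. The reduction to secure computation of a decision function is from [1]. Our induction on chains adapts an idea from the study of products of projections in arbitrary order [5], [6]. The example uses a smoothed form of the majority random access code [7]. We bound its dependence by the Bochner-type method of [8], under the discrete Hessian condition that [9] used to prove spectral gaps.

## II. Notation

Logarithms are natural, and $\mathcal X=\mathcal X_1\times\dots\times\mathcal X_m$ is finite. For $S\subseteq[m]$, we write $x_S$ for a subvector and $Q_S$ for a marginal. The hypotheses are distributions $P^0,P^1$ on $\mathcal X$. Define
$$\Delta^\theta_S(Q)=D(Q_{S^c|S}\,\|\,P^\theta_{S^c|S}\mid Q_S)$$
if $Q\ll P^\theta$, and $\Delta_S^\theta(Q)=\infty$ otherwise. We use the standard bounds of the method of types [10].

The Hellinger distance is $h(Q,Q')=\|\sqrt Q-\sqrt{Q'}\|_2$. It satisfies $\|Q-Q'\|_{\rm TV}^2\le h(Q,Q')^2\le D(Q\|Q')$. The Chernoff information and the Bhattacharyya distance are
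$$C=\min_Q\max_\theta D(Q\|P^\theta),\qquad \mathsf B=-\log\sum_x\sqrt{P^0(x)P^1(x)}.$$
We assume $0<C<\infty$. Recall that
$$\min_Q\big[D(Q\|P^0)+D(Q\|P^1)\big]=2\mathsf B,\qquad \mathsf B\le C\le2\mathsf B,\qquad h(P^0,P^1)^2=2(1-e^{-\mathsf B}).\tag{1}$$
The norm of a matrix is its operator norm.

## III. Problem Statement

Under hypothesis $\theta\in\{0,1\}$, the samples $X^n$ are i.i.d. with distribution $P^\theta$. User $i$ observes $X_i^n$ and holds randomness $W_i$. The tuple $(W_1,\dots,W_m)$ is independent of the samples and the hypothesis, and may have any joint distribution.

The users follow an interactive protocol over pairwise private channels. The view $V_i$ consists of $X_i^n$, $W_i$ and the messages of user $i$, who outputs a decision $\widehat H_i$ determined by $V_i$. Fix $1\le t<m$. A *coalition* is a nonempty set $S$ of at most $t$ users, and its view is $V_S=(V_i)_{i\in S}$.

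**Definition 1.** A protocol is *$(n,\delta,\mu)$-private* if the following hold for $\theta=0,1$.

*Correctness:* $\Pr(\widehat H_i\ne\theta\mid\theta)\le\delta$ for every user $i$.

*Privacy:* for every coalition $S$ and every $(x_S^n,w_S)$ of positive probability under $\theta$,
$$\Pr\Big(\big\|\mathsf p(X^n\mid x_S^n,\theta)-\mathsf p(X^n\mid V_S,\theta)\big\|_{\rm TV}\ge\mu\;\Big|\;x_S^n,w_S,\theta\Big)\le\mu,$$
where $\mathsf p(\cdot\mid\cdot)$ denotes a conditional distribution.

For $m=2$ and $t=1$, this is the definition in [1].

**Definition 2.** A pair $(\alpha,\beta)$ is *achievable* if there are $(n,\delta_n,\mu_n)$-private protocols with $\delta_n\le e^{-n\alpha+o(n)}$ and $\mu_n\le e^{-n\beta+o(n)}$. Let
$$\gamma_t=\sup\{\gamma\ge0:(\gamma,\gamma)\text{ is achievable}\}.$$
A test has *privacy exponent at most $\beta$* if every sequence of protocols with $\limsup\delta_n<1/2$ satisfies $\limsup-\frac1n\log\mu_n\le\beta$. This implies $\gamma_t\le\beta$.

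## IV. Results

We begin with three users, for whom the loss is already unbounded.

**Example 1.** Let $0<p\le1/2$. Under $P^0$, the bits $X_1,X_2\in\{\pm1\}$ are uniform and differ with probability $p$, and $X_3$ is an independent uniform bit. Let $P^1(x)=P^0(x)\big(1+(x_1+x_2)/4\big)$.

**Theorem 2.** *In Example 1, $C\ge1/128$, but for $t=2$ the privacy exponent is at most $p$. The same bounds hold for users 1 and 2 alone, with $t=1$, if their decisions must always agree.*

The second statement concerns the two-terminal model itself. If disagreement is allowed, as in [1], each of these two users can test alone, with correctness exponent at least $1/128$ and no leakage.

The obstruction in general is the following.

**Definition 3.** Distributions $Q,Q'$ form a *$\beta$-link with label $(S,\theta)$* if
$$Q_S=Q'_S,\qquad\Delta_S^\theta(Q)<\beta,\qquad\Delta_S^\theta(Q')<\beta.$$
A *$\beta$-chain for user $i$* is a finite sequence of distributions in which every consecutive pair is a $\beta$-link whose set $S$ is a coalition containing $i$. Labels may vary along the chain. A single distribution is a chain.

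**Theorem 3.** *For $\alpha,\beta>0$, the pair $(\alpha,\beta)$ is achievable if and only if no $\beta$-chain, for any user, joins a distribution $Q$ with $D(Q\|P^0)<\alpha$ to a distribution $Q'$ with $D(Q'\|P^1)<\alpha$.*

Intuitively, the two ends of a link are types that look the same to $S$. Neither is unlikely enough for privacy to ignore it, so members of $S$ must decide alike on both.

Two cases have a small loss.

**Theorem 4.** *(i) If $t=1$, then $\gamma_1\ge C/2$.*

*(ii) If $P^0$ and $P^1$ are product distributions, then $\gamma_t\ge C/(4t)$. For all $t<m$, some product pair has $\gamma_t\le C/t$.*

To go beyond product distributions we need a measure of dependence. Let $E_S^\theta$ be the orthogonal projection of the Euclidean space $\mathbb R^{\mathcal X}$ onto the vectors of the form $f(x_S)\sqrt{P^\theta(x)}$. For $A,B\subseteq[m]$, both $E_A^\theta$ and $E_B^{\theta'}$ are block diagonal, with one block for each value of $x_{A\cap B}$.

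**Definition 4.** The *dependence* $\rho$ of a full-support pair $(P^0,P^1)$ is the maximum, over $A,B,\theta,\theta'$ and all blocks, of the second singular value of the block of $E_A^\theta E_B^{\theta'}$. A missing singular value counts as zero.

For $\theta=\theta'$, this singular value is the maximal correlation of $X_A$ and $X_B$ given $x_{A\cap B}$ under $P^\theta$ [11].

In general, the nonzero singular values are those of the matrix of inner products between the unit vectors $\sqrt{P^\theta(\cdot|x_A)}$ and $\sqrt{P^{\theta'}(\cdot|x_B)}$ in the block. This matrix has positive entries and norm at most one, so $\rho<1$ by the Perron–Frobenius theorem. For product pairs it has rank one, so $\rho=0$.

Our main result is the following pair of theorems.

**Theorem 5.** *For every $\varepsilon>0$, there are an integer $b$ and a constant $c\in(0,1)$ with the following property. For all $m>t\ge b$, some full-support pair on $\{\pm1\}^m$ has dependence at most $\varepsilon$, Chernoff information $c$, and privacy exponent at most $4^{-\lfloor t/b\rfloor}$.*

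**Theorem 6.** *For all $t<m$, every full-support pair with dependence $\rho$ satisfies*
$$\gamma_t\ge\Big(\frac{1-\rho}{4}\Big)^{4t+2}\min\{C,1\}.$$

The tests of Theorem 5 need only $O_\varepsilon(\log(1/\mu))$ samples for error $\mu$ without privacy. With privacy error $\mu$, they need $2^{\Omega_\varepsilon(t)}\log(1/\mu)$ samples as $\mu\to0$.

These losses rely on privacy being required for every $x_S^n$, as it is in the exponent theorem of [1]. Averaged over $X_S^n$, the total variation leakage of a securely computed likelihood ratio test is at most twice its error probability, for any $t$.

## V. Proof Sketches

This section gives the main arguments. The Appendix supplies every step omitted here, and the proof of Theorem 4.

### A. Theorem 3 (Converse)

*Overview:* Privacy forces a decision to concentrate under each conditional distribution of the samples. A change of measure transfers this to both ends of a link.

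**Lemma 7.** *Consider $(n,\delta_n,\mu_n)$-private protocols for infinitely many $n$, with $\mu_n\le e^{-n\beta+o(n)}$. Let $F_n(Q)$ be the probability that user $i$ outputs $1$ on i.i.d. samples from $Q$. If a $\beta$-chain for user $i$ joins $Q$ to $Q'$, then $F_n(Q)-F_n(Q')\to0$.*

*Proof.* It suffices to treat one link, with label $(S,\theta)$. Put
$$f(x^n)=\Pr(\widehat H_i=1\mid x^n),\qquad \bar f(x_S^n)=\mathbb E_{P^\theta}[f\mid x_S^n].$$
Given $x_S^n$ and $\theta$, the distance in Definition 1 has mean at most $2\mu_n$. This mean is the total variation distance between the joint law of $(X^n,V_S)$ and the product of its marginals. Replacing $V_S$ by its function $\widehat H_i$ cannot increase that distance, so
$$\mathbb E_{P^\theta}\big[\,|f-\bar f|\;\big|\;x_S^n\big]\le2\mu_n$$
for every $x_S^n$ of positive probability under $P^\theta$.

Choose $\beta'$ with $\Delta_S^\theta(Q)<\beta'<\beta$. By the law of large numbers, the ratio $Q^n(x^n|x_S^n)/(P^\theta)^n(x^n|x_S^n)$ is at most $e^{n\beta'}$ with $Q^n$-probability $1-o(1)$. Hence
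$$\mathbb E_{Q^n}|f-\bar f|\le o(1)+2\mu_ne^{n\beta'}\to0.$$
The same holds for $Q'$. Finally, $\bar f$ has the same mean under both distributions, because $Q_S=Q_S'$. ∎

Suppose also that $\delta_n\le e^{-n\alpha+o(n)}$. The same change of measure, without conditioning, gives $F_n(Q)\to0$ when $D(Q\|P^0)<\alpha$, and $F_n(Q')\to1$ when $D(Q'\|P^1)<\alpha$. By Lemma 7, no chain joins such a pair. This proves the converse.

Since $F_n(P^1)-F_n(P^0)\ge1-2\delta_n$, the lemma also shows:
$$\text{if a $\beta$-chain joins $P^0$ to $P^1$, the privacy exponent is at most $\beta$.}\tag{2}$$

### B. Theorem 3 (Achievability)

*Overview:* We make each user's decision constant along that user's chains, and compute the decisions by the following known result.

**Theorem 8** ([12]–[14])**.** *Let $\Lambda_1,\dots,\Lambda_m$ be deterministic functions of the users' finite inputs. If each pair of users shares sufficiently many OT correlations, there is a protocol in which user $i$ outputs $\Lambda_i$ and, for every $S$, the law of $V_S$ given all inputs depends only on the inputs and outputs of $S$. If this is required only for $|S|<m/2$, independent randomness suffices.*

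Set $\Lambda_i(x^n)=0$ if a $\beta$-chain for user $i$ joins the type of $x^n$ to some $Q$ with $D(Q\|P^0)<\alpha$. Otherwise set $\Lambda_i(x^n)=1$. Under the condition of Theorem 3, an error under $\theta$ requires a type at divergence at least $\alpha$ from $P^\theta$. Thus $\delta_n\le(n+1)^{|\mathcal X|}e^{-n\alpha}$.

Fix $S$, $\theta$, $x_S^n$ and $w_S$. Consider the extensions of $x_S^n$ whose types satisfy $\Delta_S^\theta<\beta$. Any two of these types form a link, so they all give the same value of $\Lambda_S=(\Lambda_i)_{i\in S}$. The other extensions have total conditional probability at most $q_n=(n+1)^{|\mathcal X|}e^{-n\beta}$.

By Theorem 8, the posterior given $V_S$ is the posterior given $(x_S^n,\Lambda_S)$. Conditioning on an event of probability at least $1-q_n$ moves a distribution by at most $q_n$ in total variation. Privacy therefore holds with $\mu_n=2q_n$. ∎

### C. Theorems 2 and 5

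*Overview:* By (2), it suffices to join $P^0$ to $P^1$ by a chain. We arrange the users in layers. A layer can cancel a perturbation at any one bit of the layer above, using a perturbation of half the amplitude. Bits are moved one at a time, so the reachable amplitude doubles with each layer.

In both constructions, users $1,\dots,N$ hold the relevant bits, where $N\le t$. The other users hold independent uniform bits under every distribution considered. We therefore work with full-support distributions on $\{\pm1\}^N$, and write $P=P^0$. Our chains are for user $m$ and have labels $(S_k,0)$, where
$$S_k=\{m\}\cup\big([N]\setminus\{k\}\big).$$

Call $Q$ *$k$-free* if $\Delta_{S_k}^0(Q)<\beta$. This quantity is the conditional divergence of bit $k$ given the other $N-1$ bits. Write $Q\sim_kQ'$ if a $\beta$-chain of full-support distributions joins them using only the labels $(S_j,0)$ with $j\le k$. The next lemma is proved in the Appendix.

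**Lemma 9.** *Suppose that, for each $j\le k$, $Q$ is $\sim_k$-equivalent to a $j$-free distribution. Then $Q\sim_kQ+v$ for every sufficiently small function $v$ satisfying $\sum_{x_1,\dots,x_k}v(x)=0$ identically.*

*Proof of Theorem 2.* Take $N=2$ and $\beta=p$. For $0\le s\le1/4$, let $Q_s=P\cdot(1+s(x_1+x_2))$. Given $x_2$, the likelihood ratio of $x_1$ is
$$1+\frac{s\,(x_1-\mathbb E_P[X_1|x_2])}{1+2s(1-p)x_2}.$$
The denominator is at least $1/2$, and $\operatorname{Var}_P(X_1|x_2)=4p(1-p)$. Bounding divergence by $\chi^2$ gives $\Delta_{S_1}^0(Q_s)\le16s^2p(1-p)<p$. So $Q_s$ is $1$-free, and by symmetry $2$-free.

By Lemma 9, the $\sim_2$-class of $Q_s$ is locally constant in $s$, hence constant. Thus a chain joins $P^0=Q_0$ to $P^1=Q_{1/4}$, and (2) applies.

If user 3 is deleted, the labels become $(\{2\},0)$ and $(\{1\},0)$. When the two decisions agree, the users have the same $F_n$, so Lemma 7 still applies to every link.

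Finally, the two laws of $X_1$ are at total variation distance at least $1/8$. By (1), $C\ge\mathsf B\ge h(P^0,P^1)^2/2\ge1/128$. ∎

*Description of the test in Theorem 5:* Let $a$ be a large power of two, and put
$$b=2^a,\qquad R=b/a,\qquad\omega=a^{-1/2},\qquad\lambda=\frac{2}{a\sin\omega\,\cos^{a-1}\omega}.$$
Then $\lambda=\Theta(a^{-1/2})$, and we assume $\lambda\le1/2$.

A layer has $b$ positions. Through a fixed bijection, each position has two names: a vector $\sigma\in\{\pm1\}^a$ and a pair $(r,s)\in[R]\times[a]$. The second name splits $y\in\{\pm1\}^b$ into groups $y_1,\dots,y_R\in\{\pm1\}^a$. Define
$$\phi_\sigma(y)=\frac\lambda R\sum_{r=1}^R\sin\big(\omega\langle\sigma,y_r\rangle\big).$$
With $\iota=\sqrt{-1}$, the average of $\sigma_se^{\iota\omega\langle\sigma,y_r\rangle}$ over $\sigma$ is $\iota y_{r,s}\sin\omega\cos^{a-1}\omega$. Taking imaginary parts gives
$$\sum_\sigma\sigma_s\,\phi_\sigma(y)=2\sum_{r=1}^Ry_{r,s}.\tag{3}$$

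Let $L=\lfloor t/b\rfloor$ and $N=bL$. Layer $l$ consists of users $(l-1)b+1,\dots,lb$, and $x^{(l)}$ denotes its bits. Under $P=P^0$, layer $L$ is uniform. Given all higher layers, the bits of layer $l<L$ are independent, and the bit named $\sigma$ has mean $\phi_\sigma(x^{(l+1)})$. The alternate hypothesis is
$$P^1(x)=P(x)(1+\eta x_N),\qquad\eta=\frac1{16b}.$$
The likelihood ratio depends only on the uniform bit $x_N$. So the Chernoff information is a constant $c\in(0,1)$ that depends only on $b$.

**Claim 10.** *For $\beta=4^{-L}$, a $\beta$-chain joins $P^0$ to $P^1$.*

*Proof.* Let $\xi_k$ be $x_k$ minus its conditional mean under $P$ given the higher layers. Then $|\xi_k|\le2$ and $\mathbb E_P[\xi_k\mid x_{k+1},\dots,x_N]=0$.

Put $\tau_l=2^{l-L}/(8b)$. Let $\mathcal W\subset\mathbb R^N$ be the open box in which $|w_k|<\tau_l$ for each $k$ in layer $l$. For $w\in\mathcal W$, define
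$$Q_w=P\cdot\Big(1+\sum_kw_k\xi_k\Big).$$
Since $\sum_k|w_k\xi_k|<1/2$, this is a full-support distribution. Both $P^0$ and $P^1$ have this form.

*Step 1: for every $w\in\mathcal W$ and every $j$, some $w'\in\mathcal W$ agrees with $w$ in coordinates $j,\dots,N$ and makes $Q_{w'}$ $j$-free.*

If $j$ is in layer 1, take $w'=w$. Only $\xi_j$ involves $x_j$, and it has mean zero given all the other bits. The conditional likelihood ratio of $x_j$ is therefore within $4\tau_1$ of one. Its divergence is at most $16\tau_1^2=4^{-L}/b^2<\beta$.

Now let $j$ be in layer $l\ge2$, with name $(r,s)$. Change only the coordinates in layer $l-1$, setting $w'_\sigma=\sigma_sw_j/2$. This stays in $\mathcal W$ because $\tau_{l-1}=\tau_l/2$. By (3), layer $l-1$ then contributes
$$\frac{w_j}2\sum_\sigma\sigma_sx_\sigma^{(l-1)}-w_j\sum_{r'}x_{r',s}^{(l)}$$
to $Q_{w'}/P$. The only other term involving $x_j$ is $w_j\xi_j$, and the two occurrences of $x_j$ cancel. Thus $Q_{w'}/P$ does not depend on $x_j$, and $\Delta^0_{S_j}(Q_{w'})=0$.

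*Step 2: if $w,w'\in\mathcal W$ agree in coordinates $k+1,\dots,N$, then $Q_w\sim_kQ_{w'}$.*

This is trivial for $k=0$. Assume it for $k-1$. Together with Step 1, it shows that every $Q_w$ satisfies the hypothesis of Lemma 9 for $k$. Also, $\sum_{x_1,\dots,x_k}P(x)\xi_k(x)=0$. So the $\sim_k$-class of $Q_w$ is locally constant in $w_k$, hence constant on the whole interval of values of $w_k$. The first $k-1$ coordinates can be changed by the induction hypothesis.

Taking $k=N$ proves the claim. ∎

**Claim 11.** *The dependence of $(P^0,P^1)$ is $O(a^{-1/2})$, uniformly in $L$ and $m$.*

This is proved in the Appendix. Choosing $a$ large in terms of $\varepsilon$, Theorem 5 follows from the two claims and (2). ∎

### D. Theorem 6

*Overview:* We show that every chain, however long, has small Hellinger diameter. The induction is on the number of times the intersections of its coalitions can shrink.

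Put $\nu=1-\rho$ and $d_S^\theta(Q)=\|(I-E_S^\theta)\sqrt Q\|_2$. The function $d_S^\theta$ is 1-Lipschitz with respect to $h$. Since $\sqrt{Q_SP^\theta_{S^c|S}}$ lies in the range of $E_S^\theta$, we also have $d_S^\theta(Q)^2\le\Delta_S^\theta(Q)$. The next lemma is proved in the Appendix.

**Lemma 12.** *For all $A$, $B$, $\theta$ and $Q$,*
$$\nu\,d_{A\cap B}^\theta(Q)^2\le d_A^\theta(Q)^2+d_B^\theta(Q)^2.\tag{4}$$
*If $Q_{A\cap B}=Q'_{A\cap B}$, then*
$$\nu\,h(Q,Q')^2\le2\big[d_A^0(Q)^2+d_B^1(Q)^2+d_A^0(Q')^2+d_B^1(Q')^2\big].\tag{5}$$

For a chain, let $T^\theta$ be the intersection of the sets $S$ over its labels $(S,\theta)$, with $T^\theta=[m]$ if there are none. Its *rank* is $\ell(T^0)+\ell(T^1)$, where $\ell([m])=0$ and otherwise $\ell(T)=t+1-|T|$. The rank increases whenever either set shrinks. It is at most $2t$, because all the coalitions share a user.

**Claim 13.** *Let $e_k=(4/\nu)^k\sqrt\beta$. Every point $Q$ of a $\beta$-chain of rank at most $k$ satisfies $d_{T^\theta}^\theta(Q)\le e_k$ for $\theta=0,1$. The chain has Hellinger diameter at most $\sqrt{8/\nu}\,e_k$.*

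*Proof.* All points have the same marginal on $T^0\cap T^1$, so the first assertion implies the second by (5). We prove the first by induction. A chain of rank zero has no links, and $d_{[m]}^\theta=0$.

Take a point $Q$ in a chain of rank $k\ge1$. Starting from $Q$ alone, add adjacent links one at a time until the subchain has intersections $(T^0,T^1)$. Let $(S,\theta)$ label the last link added, and let $(U^0,U^1)$ be the intersections just before it. Then
$$T^\theta=U^\theta\cap S,\qquad T^{1-\theta}=U^{1-\theta}.$$

The earlier subchain has rank at most $k-1$, so $d_{U^0}^0(Q)$ and $d_{U^1}^1(Q)$ are at most $e_{k-1}$. It contains both $Q$ and an end of the last link. Its diameter bound gives
$$d_S^\theta(Q)\le\sqrt\beta+\sqrt{8/\nu}\,e_{k-1}\le(1+\sqrt8)\,\nu^{-1/2}e_{k-1}.$$
Since $1+(1+\sqrt8)^2<16$, inequality (4) yields $d_{T^\theta}^\theta(Q)\le(4/\nu)e_{k-1}=e_k$. ∎

Suppose $(\gamma,\gamma)$ is not achievable. Theorem 3 and Claim 13 give
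$$h(P^0,P^1)\le\Big(2+\sqrt{8/\nu}\,(4/\nu)^{2t}\Big)\sqrt\gamma\le\tfrac34(4/\nu)^{2t+1}\sqrt\gamma.$$
On the other hand, (1) gives $h(P^0,P^1)^2\ge2(1-e^{-C/2})\ge\frac34\min\{C,1\}$. Hence $\gamma>(\nu/4)^{4t+2}\min\{C,1\}$, which proves Theorem 6. ∎

## Appendix A. A Useful Lemma

For a function $f$ on $\{\pm1\}^m$, let $\partial_if=\frac12(f|_{x_i=1}-f|_{x_i=-1})$. Its *Hessian* at $x$ is the matrix $(\partial_i\partial_jf(x))_{i,j}$, which has zero diagonal. The following lemma is in the spirit of [8], [9]. We prove the form that we need.

**Lemma 14.** *Let $P$ have full support on $\{\pm1\}^m$. Suppose that at every point $|\partial_i\log P|\le M$ for all $i$, and the Hessian $J$ of $\log P$ has norm at most $\kappa\le1/4$. Then any two disjoint sets of bits have maximal correlation at most $2\kappa\sqrt{\cosh M}$, even after conditioning on the values of any other bits.*

*Proof.* Conditioning preserves the hypotheses, and enlarging a set cannot decrease maximal correlation. So we may assume that the two sets $A,B$ partition the bits. Inner products and norms of functions are in $L^2(P)$.

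Let $K_{ij}=\tanh J_{ij}$. Each row of the symmetric matrix $K-J$ has absolute sum at most $\frac13\sum_j|J_{ij}|^3\le\kappa^3/3$. Hence $\|K\|\le\kappa':=\kappa+\kappa^3/3$.

Write $x^{\oplus i}$ for $x$ with bit $i$ flipped, and define
$$c_i(x)=\sqrt{P(x^{\oplus i})/P(x)},\qquad\mathcal L_if=2x_ic_i\,\partial_if.$$
Summing over $x_i$ gives
$$\langle g,\mathcal L_if\rangle=2\,\mathbb E\Big[\frac{\partial_if\,\partial_ig}{\cosh(\partial_i\log P)}\Big],\qquad\|c_i\partial_if\|=\|\partial_if\|.\tag{6}$$
Thus $\mathcal L_U=\sum_{i\in U}\mathcal L_i$ is self-adjoint and positive semidefinite. Its kernel consists of the functions that do not depend on $x_U$.

For $i\ne j$, we have
$$Pc_ic_j=\sqrt{P(x^{\oplus i})P(x^{\oplus j})}=\Gamma_{ij}e^{-J_{ij}x_ix_j},$$
where $\Gamma_{ij}>0$ and $J_{ij}$ do not depend on $(x_i,x_j)$. For $z=\pm1$, we have $e^{-Jz}(z+\tanh J)=z/\cosh J$. Applying this with $z=x_ix_j$ and summing over $(x_i,x_j)$ gives
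$$\langle\mathcal L_if,\mathcal L_jg\rangle+4\,\mathbb E\big[K_{ij}(c_i\partial_if)(c_j\partial_jg)\big]=4\sum_x\frac{\Gamma_{ij}}{\cosh J_{ij}}\,(\partial_i\partial_jf)(\partial_i\partial_jg).\tag{7}$$

Put $\|\nabla_Uf\|^2=\sum_{i\in U}\|\partial_if\|^2$. When $f=g$, the right side of (7) is nonnegative. Together with (6), this gives
$$\|\mathcal L_Uf\|^2\ge4(1-\kappa')\|\nabla_Uf\|^2\ge2(1-\kappa')\langle f,\mathcal L_Uf\rangle.\tag{8}$$
In particular, every nonzero eigenvalue of $\mathcal L_U$ is at least $2(1-\kappa')$.

Let $f(x_A)$ have mean zero and norm one, and let $g=\mathbb E[f\mid x_B]$. We must bound $\|g\|$. Since $f-g$ is orthogonal to the kernel of $\mathcal L_A$, we can write $f-g=\mathcal L_A\psi$. By (8), $\|\nabla_A\psi\|^2\le1/(4(1-\kappa'))$.

Let $\mathcal E=\langle g,\mathcal L_Bg\rangle$. As $\mathcal L_Bf=0$, we have $\mathcal E=-\langle\mathcal L_A\psi,\mathcal L_Bg\rangle$. Apply (7) to $\psi$ and $g$, with $i\in A$ and $j\in B$. Its right side vanishes because $\partial_ig=0$. Hence
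$$\mathcal E\le4\kappa'\|\nabla_A\psi\|\,\|\nabla_Bg\|.$$
By (6), $\|\nabla_Bg\|^2\le\frac12\mathcal E\cosh M$. It follows that $\mathcal E\le2\kappa'^2\cosh M/(1-\kappa')$.

Finally, $g$ has mean zero, so $\mathcal E=\langle g,\mathcal L_{A\cup B}\,g\rangle\ge2(1-\kappa')\|g\|^2$. Therefore
$$\|g\|\le\frac{\kappa'}{1-\kappa'}\sqrt{\cosh M}\le2\kappa\sqrt{\cosh M}.\qquad∎$$

## Appendix B. Examples: Missing Proofs

*Proof of Lemma 9.* The divergences are continuous on full-support distributions, and the inequalities defining a link are strict. So adding the same small function $u$ of total sum zero to every point of a chain gives another chain.

Let $Q\sim_kQ^{(j)}$, where $Q^{(j)}$ is $j$-free. If $u$ is as above and $v_j$ is a small function that is odd in $x_j$, then
$$Q+u\;\sim_k\;Q^{(j)}+u\;\sim_k\;Q^{(j)}+u+v_j\;\sim_k\;Q+u+v_j.$$
The middle step is a single link with label $(S_j,0)$.

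Every monomial in the multilinear expansion of $v$ contains one of $x_1,\dots,x_k$. Grouping monomials by their first variable writes $v=v_1+\dots+v_k$, with $v_j$ odd in $x_j$ and linear in $v$. Apply the display for $j=1,\dots,k$, with $u=v_1+\dots+v_{j-1}$. ∎

*Proof of Claim 11.* All implied constants are absolute. We have
$$\log P=\text{const}+\sum_{l<L}\Phi(x^{(l)},x^{(l+1)}),\qquad\Phi(z,y)=\sum_\sigma\log\big(1+z_\sigma\phi_\sigma(y)\big).$$
Each layer occurs in at most two terms. To apply Lemma 14, it therefore suffices to show that $\Phi$ has first derivatives $O(1)$ and Hessian norm $O(\lambda)$.

*First derivatives.* Flipping one bit of $y$ changes $\phi_\sigma$ by at most $2\lambda\omega/R=O(1/b)$. So the derivatives of $\Phi$ in $y$ are $O(1)$. The derivative in $z_\sigma$ is $\operatorname{artanh}\phi_\sigma=O(\lambda)$.

*Derivatives of $\phi$.* Put
$$\chi_{\sigma r}=e^{\iota\omega\langle\sigma,y_r\rangle},\qquad u_{\sigma rs}=\sigma_s\cos\omega-\iota y_{r,s}\sin\omega.$$
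Direct calculation gives, for $s\ne s'$,
$$\partial_{r,s}\chi_{\sigma r}=\iota\sin\omega\;u_{\sigma rs}\,\chi_{\sigma r},\qquad\partial_{r,s}\partial_{r,s'}\chi_{\sigma r}=-\sin^2\omega\;u_{\sigma rs}u_{\sigma rs'}\,\chi_{\sigma r}.$$
For $v\in\mathbb R^a$, since $a\omega^2=1$,
$$\sum_\sigma\Big|\sum_sv_su_{\sigma rs}\Big|^2=b\big(\|v\|^2\cos^2\omega+\langle v,y_r\rangle^2\sin^2\omega\big)\le2b\|v\|^2.\tag{9}$$

Let $p,q$ denote positions of $y$, and let $G_{\sigma p}=\partial_p\phi_\sigma$. By Cauchy–Schwarz over the $R$ groups and (9),
$$\|G\|^2\le(\lambda\omega/R)^2\cdot R\cdot2b=2\lambda^2.\tag{10}$$

For real numbers $|\zeta_\sigma|\le2$, the matrix $(\sum_\sigma\zeta_\sigma\partial_p\partial_q\phi_\sigma)_{p,q}$ is block diagonal, with one block per group. By (9), each block is the off-diagonal part of a real symmetric matrix of norm at most $(\lambda/R)\,\omega^2\cdot4b=4\lambda$. Deleting the diagonal at most doubles the norm, so
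$$\Big\|\Big(\sum_\sigma\zeta_\sigma\,\partial_p\partial_q\phi_\sigma\Big)_{p,q}\Big\|\le8\lambda.\tag{11}$$

*The Hessian of $\Phi$.* The $(z,z)$ block is zero. The $(z,y)$ block has entries
$$\partial_p\operatorname{artanh}\phi_\sigma=\frac{G_{\sigma p}}{1-\phi_\sigma^2}+O(b^{-2}).$$
By (10), its norm is $O(\lambda+1/b)$.

For the $(y,y)$ block, put $\zeta_\sigma=z_\sigma/(1+z_\sigma\phi_\sigma(y))$, so that $|\zeta_\sigma|\le2$. Expand each logarithm to second order about $\phi_\sigma(y)$. On the four points obtained by varying $y_p$ and $y_q$, the remainder is $O(b^{-3})$. For $p\ne q$, this gives
$$\partial_p\partial_q\Phi=\sum_\sigma\zeta_\sigma\,\partial_p\partial_q\phi_\sigma-\sum_\sigma\zeta_\sigma^2G_{\sigma p}G_{\sigma q}+\mathrm{err}_{pq}.$$

If $p$ and $q$ lie in different groups, $\phi_\sigma$ is additive in these two bits. The displayed quadratic term is then exact, and $\mathrm{err}_{pq}=O(b^{-2})$. If they lie in the same group, both the true and the displayed quadratic terms are $O(b^{-2})$ for each $\sigma$, so $\mathrm{err}_{pq}=O(b^{-1})$.

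The error matrix thus has absolute row and column sums $O(a/b)$. By (10) and (11), the $(y,y)$ block has norm $O(\lambda+\lambda^2+a/b)=O(\lambda)$.

*Passing to the pair.* Lemma 14 now bounds every conditional maximal correlation of $P^0$ by $O(\lambda)$, once $a$ is large. For a fixed $x_S$, the operators $E_S^0$ and $E_S^1$ project onto the lines spanned by the restrictions of $\sqrt P$ and $\sqrt{1+\eta x_N}\sqrt P$. The sine of the angle between these lines is at most $\max|\sqrt{1\pm\eta}-1|\le\eta$. Hence $\|E_S^1-E_S^0\|\le\eta$.

Each $E_A^\theta E_B^{\theta'}$ is therefore within $2\eta$ of $E_A^0E_B^0$. Singular values are 1-Lipschitz in the operator norm, so $\rho\le O(\lambda)+2\eta=O(a^{-1/2})$. ∎

## Appendix C. Achievability: Missing Proofs

*Proof of Lemma 12.* It suffices to prove both inequalities on the block of one value of $x_{A\cap B}$, and then sum. Let the matrices $Y,Z$ have orthonormal columns spanning the ranges of $E_A^\theta,E_B^{\theta'}$ on this block. The nonzero eigenvalues of $E_A^\theta+E_B^{\theta'}$ are those of
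$$\begin{pmatrix}I&Y^{\mathsf T}Z\\Z^{\mathsf T}Y&I\end{pmatrix}.$$
Apart from eigenvalues equal to $1$, this matrix has one pair $1\pm s$ for each singular value $s$ of $Y^{\mathsf T}Z$. So the positive semidefinite operator $\mathcal M=2I-E_A^\theta-E_B^{\theta'}$ has at most one eigenvalue below $\nu$.

If $\theta=\theta'$, then $\mathcal M$ annihilates $\sqrt{P^\theta}$, which spans the range of $E_{A\cap B}^\theta$ on the block. Thus $\mathcal M\succeq\nu(I-E_{A\cap B}^\theta)$, which is (4).

For (5), take $(\theta,\theta')=(0,1)$. On the block, put $u=\sqrt Q+\sqrt{Q'}$ and $v=\sqrt Q-\sqrt{Q'}$. The two distributions give the block equal mass, so $u\perp v$. Also $\|u\|\ge\|v\|$.

If $v\ne0$, the Rayleigh quotients of $\mathcal M$ at $u$ and $v$ add up to at least the sum of its two smallest eigenvalues. That sum is at least $\nu$. Hence
$$\nu\|v\|^2\le u^{\mathsf T}\mathcal Mu+v^{\mathsf T}\mathcal Mv=2\sqrt Q^{\,\mathsf T}\mathcal M\sqrt Q+2\sqrt{Q'}^{\,\mathsf T}\mathcal M\sqrt{Q'},$$
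which is (5). ∎

*Proof of Theorem 4.* Suppose $(\gamma,\gamma)$ is not achievable, and take a chain for user $i$ as in Theorem 3. Add a link from its first point to itself, labelled $(\emptyset,0)$. Likewise add a link labelled $(\emptyset,1)$ at its last point. Some two consecutive links now have labels $(S,0)$ and $(S',1)$. Let $Q$ be their common point.

(i) If $t=1$, all points have the same marginal $Q_i$. The two ends of the chain give $D(Q_i\|P_i^\theta)<\gamma$ for both $\theta$. Each of $S,S'$ is $\emptyset$ or $\{i\}$, so the chain rule gives $D(Q\|P^\theta)<2\gamma$ for both $\theta$. Hence $C<2\gamma$.

(ii) Let $\mathsf B_U$ be the Bhattacharyya distance between $P_U^0$ and $P_U^1$. For product distributions it is additive over users. By convexity and data processing, both ends $\tilde Q$ of any link labelled $(T,\theta)$ satisfy
$$D(\tilde Q_U\|P_U^\theta)<\gamma\qquad\text{whenever }U\cap T=\emptyset.$$
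Applying this at $Q$ and using (1) gives $\mathsf B_{(S\cup S')^c}<\gamma$.

Now fix $j\in S\cup S'$, and list the links whose sets omit $j$. The list includes the two added links, so two successive members have hypotheses $0$ and $1$. Every link between them preserves the marginal of user $j$. Hence $\mathsf B_{\{j\}}<\gamma$. Since $|S\cup S'|\le2t-1$, we obtain $C\le2\mathsf B<4t\gamma$.

For the upper bound, give users $1,\dots,t$ independent bits with a full-support law $p^\theta$, where $p^0\ne p^1$. Give the other users independent uniform bits. Let $c_0$ be the Chernoff information of $(p^0,p^1)$, so that $C=tc_0$, and choose $q$ with $\max_\theta D(q\|p^\theta)=c_0$.

For $k=1,\dots,t$, change the law of bit $k$ from $p^0$ to $q$, and then to $p^1$. For any $\beta>c_0$, these steps are $\beta$-links with labels $(S_k,0)$ and $(S_k,1)$, where $S_k=\{m\}\cup([t]\setminus\{k\})$. They join $P^0$ to $P^1$, so (2) gives $\gamma_t\le c_0=C/t$. ∎
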